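# NEAR-OPTIMAL SALIENCY ESTIMATION WITH DEPENDENT PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saliency maps for black box models are computed from model evaluations, so it matters how many evaluations an accurate map requires. Luo et al. (2021) introduced the linearly estimated gradient (LEG) and a correlated Gaussian perturbation scheme for it. For a map with $p$ pixels and $s$ jumps, they reported a sample complexity of order $s\sqrt p$. In this work, we determine the optimal exponents for their scheme. Up to subpolynomial factors, independent evaluations have complexity $\min(s^2,p)$. Making the evaluations dependent, without changing their marginal law, lowers this to $\min(s^{5/3},p)$, which is at most $sp^{2/5}$. Our estimator needs only averaging and one linear solve, and no non-adaptive procedure has a smaller exponent. If the jumps form at most $\sqrt s$ contours, the complexity falls to $\min(s^{3/2},p)$, which is optimal even among adaptive procedures.

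## 1 INTRODUCTION

Deep image classifiers are often accurate but hard to inspect. Saliency maps address this by scoring the influence of each pixel on a prediction.

One group of methods computes the scores from gradients of the network (Smilkov et al., 2017). Another uses only predictions on perturbed images (Ribeiro et al., 2016; Lundberg & Lee, 2017). Luo et al. (2021) gave the second approach a statistical footing through an estimand, LEG, and a linear programming estimator, LEG-TV. The proof of their main theorem bounds the Frobenius error, up to a mean shift, by

$$\frac{C_p}{\kappa C_d}\sqrt{\frac{s\log(p/\epsilon)}{n}}. \tag{1}$$

Here $n$ is the number of evaluations, $\epsilon$ is the failure probability, $\kappa$ is a restricted eigenvalue and $C_p\propto p^{1/4}$. They conclude that about $s\sqrt p$ evaluations suffice. On a square grid $C_d\asymp p^{-1/2}$, so equation 1 itself gives $sp^{3/2}$.

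Rates nearly linear in $s$ are known for piecewise constant images in white noise (Hütter & Rigollet, 2016; Fan & Guan, 2018). They do not carry over to the scheme recommended by Luo et al., under which the estimation noise is largest at low frequencies. That problem is closer to estimating the sum of a sparse vector, where the rate is $\min(s^2,p)$ up to logarithms (Collier et al., 2017).

In this work, we show that the same barrier holds for independent evaluations, and that dependent evaluations break it. Correlated queries have been used to access the linear part of a black box function by Matulef et al. (2010) and De et al. (2019). We build on that idea to test all regions of the image for jumps at once.

Our contributions are the following:

- We give an estimator with squared error $s^{5/3}/(\kappa n)$ up to logarithms. This improves to $s^{3/2}/(\kappa n)$ for maps with few contours.
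- We prove that the first exponent is optimal among non-adaptive procedures, and the second among all procedures.
- We prove that the optimal exponent for independent evaluations is 2. Thus no sharper analysis of LEG-TV can reach our rate.

Section 2 sets up the problem and Section 3 defines the estimator. Section 4 contains the theorems, Section 5 compares the rates, and the proofs are in the Appendix.

### 1.1 NOTATION

Images on a $p_1\times p_2$ grid are vectors in $\mathbb R^p$, where $p=p_1p_2$. The differencing matrix $D$ has one row for each edge of the grid, and $D^+$ is its pseudo-inverse. The projection $\Pi=D^+D$ subtracts the mean. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{Fr}$ for the Frobenius norm and $\odot$ for the entrywise product. The value of an image on an edge is its average over the two endpoints. The constants $c,C>0$ may change from line to line.

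A *jump* of $g$ is an edge on which $Dg\ne0$. Two edges are adjacent if their midpoints are within distance one. A *contour* is a connected component of the set of jumps.

Let $\rho$ be one plus the largest column norm of $D^+$. On square grids, $\rho^2\le C\log p$ (Hütter & Rigollet, 2016, Proposition 4).

## 2 LINEARLY ESTIMATED GRADIENT

**Definition 1** (LEG; Luo et al., 2021). *Let $f:\mathbb R^p\to[-1,1]$ be measurable, let $x_0$ be an image, and let $Z\sim F=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The LEG is*
$$\gamma^*=\Sigma^{-1}\mathbb E[f(x_0+Z)Z].$$

Thus $\gamma^*$ is the slope of the best linear approximation of $f$ around $x_0$. The perturbation scheme of Luo et al. is

$$\Sigma=\sigma^2\left(D^TD+p^{-1}1_p1_p^T\right). \tag{2}$$

Like them, we measure the error up to a mean shift, through $\|\Pi(\hat\gamma-\gamma^*)\|^2$.

We distinguish three nested classes of randomized procedures. Each may observe $f(x_0)$ and make $n$ further evaluations.

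- *Independent* procedures use i.i.d. perturbations from $F$. LEG-TV is one of them.
- *Non-adaptive* procedures use arbitrary points, all chosen before any value is seen.
- *Adaptive* procedures may choose each point using the earlier values.

## 3 EFFICIENT ESTIMATION OF LEG

We first find the regions that contain jumps, and then estimate $D\gamma^*$ only there.

Suppose that $\Sigma\succeq\kappa D^TD$. To *evaluate at* an edge vector $\omega$, draw a fresh $Z'\sim\mathcal N(0,\Sigma-\kappa D^TD)$ and record $y=f(x_0+\sqrt\kappa D^T\omega+Z')$. Let $\bar f(\omega)=\mathbb Ey$. For a standard Gaussian edge vector $W$, the perturbation $Z=\sqrt\kappa D^TW+Z'$ has law $F$, and $\mathbb E[W\mid Z]=\sqrt\kappa D\Sigma^{-1}Z$. Hence

$$\theta:=\mathbb E[\bar f(W)W]=\sqrt\kappa D\gamma^*. \tag{3}$$

Fix an integer $1\le\ell\le\min(p_1,p_2)$. For $a\in\ell\mathbb Z^2$, define the *hat function* of width $\ell$,
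$$\chi_a(x)=(1-|x_1-a_1|/\ell)_+\,(1-|x_2-a_2|/\ell)_+.$$
We retain the hats that are not identically zero on the grid. There are at most $4p$ of them, and they sum to one. The *window* $Q_a$ consists of the pixels with $\|x-a\|_\infty\le2\ell$, and $E_a$ is its edge set. The residue of $a$ modulo $5\ell$ gives each window one of 25 colors. Windows of the same color are disjoint.

For sufficiently large absolute constants $C_1,C_2$, put
$$K=\lceil\log(n/\epsilon)\rceil,\qquad R=\lceil C_1\log(p/\epsilon)\rceil,\qquad \eta=C_2K\sqrt{R/n}.$$
For $1\le j\le2K$, let
$$\vartheta_j=\frac{(2j-1)\pi}{2K},\qquad \tau_j=\frac{\sin\vartheta_j}2,\qquad \mu_j=\frac{(-1)^{j+1}}{2K\sin^2(\vartheta_j/2)}.$$
The interpolation formula of Riesz (1914), applied to $P(\frac12\sin\vartheta)$, gives

$$\sum_j|\mu_j|=2K,\qquad \sum_j\mu_jP(\tau_j)=P'(0)\quad\text{for polynomials of degree at most }K. \tag{4}$$

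Such weights are familiar from proofs of Pisier's bound on the Rademacher projection (see Bourgain & Milman, 1987).

**Definition 2** (LEG-S). *For $n\ge50R$, the screened LEG estimate is computed as follows, with all draws independent.*

1. *For each color, draw $R$ standard Gaussian edge vectors, called probes.*
2. *For each probe $v$, repeat the following $\lfloor n/(50R)\rfloor$ times.*
   - *Draw a uniform sign $\varepsilon_a$ for each window of that color. Let $\varepsilon$ equal $\varepsilon_a$ on $E_a$ and $1$ on the remaining edges.*
   - *Draw $j$ with probability $|\mu_j|/(2K)$, and a standard Gaussian $W'$.*
   - *Evaluate at $\tau_j\,\varepsilon\odot v+(1-\tau_j^2)^{1/2}W'$ to obtain $y$.*

   *Let $u_a(v)$ be the average of $2K\operatorname{sgn}(\mu_j)\varepsilon_ay$ over these repetitions.*
3. *Keep window $a$ if the root mean square of $u_a(v)$ over its $R$ probes exceeds $\eta$. Let $\chi$ be the sum of the hats of the kept windows.*
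4. *Evaluate at $\lfloor n/2\rfloor$ new standard Gaussian vectors $W_i$, and let $\hat\theta$ be the average of $y_iW_i$. Return*
$$\check\gamma=\kappa^{-1/2}D^+(\chi\odot\hat\theta).$$

The procedure is non-adaptive, and every perturbation has law exactly $F$. Apart from generating and evaluating the perturbations, it takes $O(np)$ operations and one solve with the grid Laplacian.

## 4 THEORETICAL ANALYSIS AND IMPLEMENTATION

### 4.1 CONSISTENCY

**Assumption 1.** *$F=\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ and $\Sigma\succeq\kappa D^TD$ for a known $\kappa>0$.*

This is stronger than the condition of Luo et al., which is restricted to a cone. For their scheme in equation 2, both conditions hold with the same constant $\kappa=\sigma^2$.

**Theorem 1.** *Let Assumption 1 hold, and let $0<\epsilon<1/2$. Suppose that $\gamma^*$ has at most $s$ jumps and at most $k$ contours. With probability at least $1-\epsilon$,*
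$$\|\Pi(\check\gamma-\gamma^*)\|^2\le\frac{C\rho^2K^2R}{\kappa n}\left(k\ell^2+s\ell+\frac{s^2}{\ell}\right),$$
*where $C$ is an absolute constant. On a square grid with $1\le s\le 2p$, the last factor is*

- *at most $Cs^{5/3}$ for $\ell=\lceil s^{1/3}\rceil$, since one may always take $k=s$;*
- *at most $Cs^{3/2}$ for $\ell=\lceil\sqrt{s/2}\,\rceil$, if $k\le\sqrt s$.*

*Step 4 alone, with $\chi\equiv1$, is an independent procedure. Its squared error is at most $C\rho^2p\log(1/\epsilon)/(\kappa n)$ with the same probability.*

The proof shows that reusing a probe makes the detection threshold $\eta$ independent of the window size. The first two terms are the variance from the kept windows. The last is the bias from jumps that were too faint to detect.

The theorem has two consequences on square grids:

1. The powers of $p$ in equation 1 disappear, and the image size enters only through logarithms.
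2. Up to logarithms, the sample complexity is $\min(s^{5/3},p)\le sp^{2/5}$. This is smaller than $s\sqrt p$ by a power of $p$ for every $s$.

### 4.2 PERTURBATION SCHEME

We now take a square grid and the scheme in equation 2. For comparison, we first sharpen the analysis of LEG-TV. That estimator, $\tilde\gamma$, minimizes $\|Dg\|_1$ subject to
$$\Big\|D^{+T}\Big(\frac1n\sum_i\big(f(x_0+Z_i)-f(x_0)\big)Z_i-\Sigma g\Big)\Big\|_\infty\le L,$$
where the $Z_i$ are i.i.d. from $F$.

**Proposition 1.** *With $L=C\sigma\sqrt{\log(p/\epsilon)/n}$ and probability at least $1-\epsilon$,*
$$\|\Pi(\tilde\gamma-\gamma^*)\|^2\le C'\rho^2s^2\log(p/\epsilon)/(\sigma^2n).$$

For a class of procedures and a class of maps, let $\mathcal R$ be the minimax squared error. That is, $\mathcal R$ is the infimum of the bounds on $\|\Pi(\hat\gamma-\gamma^*)\|^2$ that some procedure guarantees, with probability $0.9$, for every $f$ whose LEG is in the class.

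**Theorem 2.** *Consider the following settings.*

| | Procedures | Maps | $\beta$ |
|---|---|---|---|
| (a) | independent | at most $s$ jumps | $2$ |
| (b) | non-adaptive | at most $s$ jumps | $5/3$ |
| (c) | adaptive | at most $s$ jumps and $\sqrt s$ contours | $3/2$ |

*Put $V=\min(s^\beta,p)$. For every $\delta\in(0,1)$ there is a $V_0$ such that, whenever $n\ge V\ge V_0$,*
$$\mathcal R\ge\frac{V^{1-\delta}}{\sigma^2n}.$$

Theorem 1 and Proposition 1 supply the matching upper bounds. In particular, fix $a>0$ and let $p\to\infty$ with $s\ge p^a$ and $V\le n\le p^{1/a}$. In all three settings,
$$\mathcal R=\frac{\min(s^\beta,p)^{1+o(1)}}{\sigma^2n}.$$

The proof hides the sign of a stepped pyramid whose steps have random boundaries. Hiding a signal along an unpredictable path goes back to Arias-Castro et al. (2008), who used the paths of Benjamini et al. (1998). We combine this idea with moment matching (Lepski et al., 1999). In part (b), a sparse background imitates Gaussian noise in the signal. Such noise limits what repeated probes can reveal, as in the sketching lower bound of Andoni et al. (2013).

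### 4.3 IMPLEMENTATION DETAILS

The rate $s^{5/3}$ does not require knowing $s$, by the method of Lepski (1991). Split $n$ and $\epsilon$ equally among the candidates $s'=1,2,4,\dots$, capped at the number of edges. Let $B(s')$ be the bound on the unsquared error from Theorem 1. Choose the least $s'$ such that $\|\check\gamma_{s'}-\check\gamma_{s''}\|\le2B(s'')$ for all $s''\ge s'$.

With probability $1-\epsilon$, the bounds hold for all candidates that are at least $s$. The least such candidate $s^*$ then passes the test, so the chosen estimate has error at most $3B(s^*)$. Only logarithmic factors are lost.

## 5 EXAMPLES

The table lists $n$ times the squared error for a fixed $\sigma$, without subpolynomial factors. The case $s=p^{1/2}$ is the boundary length of a regular object that covers a fixed fraction of the image.

| | $s=p^{1/4}$ | $s=p^{1/2}$ |
|---|---|---|
| Equation 1 | $p^{7/4}$ | $p^2$ |
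| As reported by Luo et al. | $p^{3/4}$ | $p$ |
| Best independent procedure | $p^{1/2}$ | $p$ |
| LEG-S | $p^{5/12}$ | $p^{5/6}$ |
| LEG-S, few contours | $p^{3/8}$ | $p^{3/4}$ |

In the second column, sparsity gives independent procedures no polynomial gain over the unscreened estimate in the worst case. The gain of LEG-S comes from the dependence between its perturbations.

## 6 DISCUSSION

We have found the optimal exponents for estimating LEG under the scheme of Luo et al. They depend on the joint law of the perturbations, and not only on the marginal law.

Several questions remain. For adaptive procedures and arbitrarily many contours, our results only place the exponent between $3/2$ and $5/3$. We have not determined the subpolynomial factors. Finally, the lower bounds concern arbitrary bounded models and equation 2. Other covariances define other estimands, which may be easier to estimate.

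## REFERENCES

Andoni, Nguyen, Polyanskiy & Wu (2013). Tight lower bound for linear sketches of moments. *ICALP*.

Arias-Castro, Candès, Helgason & Zeitouni (2008). Searching for a trail of evidence in a maze. *Ann. Statist.*

Benjamini, Pemantle & Peres (1998). Unpredictable paths and percolation. *Ann. Probab.*

Bourgain & Milman (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.*

Buchbinder, Naor & Schwartz (2013). Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*.

Collier, Comminges & Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*

De, Mossel & Neeman (2019). Is your function low-dimensional? *COLT*.

Fan & Guan (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.*

Hütter & Rigollet (2016). Optimal rates for total variation denoising. *COLT*.

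Lepski (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*

Lepski, Nemirovski & Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.

Lundberg & Lee (2017). A unified approach to interpreting model predictions. *NeurIPS*.

Luo, Barut & Jin (2021). Statistically consistent saliency estimation. *ICCV*.

Matulef, O'Donnell, Rubinfeld & Servedio (2010). Testing halfspaces. *SIAM J. Comput.*

Ribeiro, Singh & Guestrin (2016). "Why should I trust you?" Explaining the predictions of any classifier. *KDD*.

Riesz (1914). Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. DMV*.

Rudelson & Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*

Smilkov, Thorat, Kim, Viégas & Wattenberg (2017). SmoothGrad: removing noise by adding noise. arXiv:1706.03825.

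Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

# A APPENDIX

## A.1 PROOF OF THEOREM 1

We use one lemma about the screening step and one about discarded windows.

**Lemma 1.** *With probability at least $1-\epsilon/2$, every kept window contains a jump, and every other window satisfies $\|\theta_{E_a}\|\le4\eta$.*

*Proof.* Let $G(\omega)=\sum_j\mu_j\mathbb E\bar f(\tau_j\omega+(1-\tau_j^2)^{1/2}W')$. By Mehler's formula, $G$ is obtained by multiplying the degree-$q$ Hermite component of $\bar f$ by $\sum_j\mu_j\tau_j^q$. Equations 3 and 4 therefore give
$$G=\langle\theta,\cdot\rangle+G_0,\qquad \mathbb EG_0(W)^2\le K^24^{-K}\le K^2\epsilon/n.$$
Consequently,
$$\mathbb E[u_a(v)\mid v]=\langle\theta_{E_a},v_{E_a}\rangle+b_a(v),\qquad b_a(v)=\mathbb E_\varepsilon[\varepsilon_aG_0(\varepsilon\odot v)].$$

The signs $\varepsilon_a$ are orthonormal. By Bessel's inequality, $\sum_a\mathbb Eb_a(v)^2\le K^2\epsilon/n$ within each color. By Markov's inequality, with probability $1-\epsilon/4$ every $b_a$ has root mean square at most $10K/\sqrt n$ over its probes.

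Fix $a$. Given the probes, the $R$ errors $u_a(v)-\mathbb E[u_a(v)\mid v]$ are independent and sub-Gaussian with variance proxy $CK^2R/n$. Their root mean square is at most $CK\sqrt{R/n}$ with probability $1-e^{-R}$. Let $S_a$ be the root mean square of $\langle\theta_{E_a},v_{E_a}\rangle$. The chi-squared lower tail gives $S_a\ge\|\theta_{E_a}\|/2$ with probability $1-e^{-cR}$.

Take a union bound over the windows. For large $C_1,C_2$, with probability $1-\epsilon/2$ all these events hold and each statistic in Step 3 is within $\eta$ of $S_a$. Both claims follow. $\square$

**Lemma 2.** *Let an image $\gamma$ have $s_a$ jumps in $E_a$, with $\|(D\gamma)_{E_a}\|\le\lambda$. Then $\chi_a\odot D\gamma=Dg_a+d_a$, where $g_a$ is supported in $Q_a$ and*
$$\|g_a\|\le\sqrt{s_a}\,\lambda,\qquad\|d_a\|_1\le2s_a\lambda/\sqrt\ell.$$

*Proof.* Both $\chi_a$ and $D\chi_a$ vanish on edges outside $E_a$. If $s_a\ge\ell$, take $g_a=0$. Then $\|d_a\|_1\le\sqrt{s_a}\lambda\le s_a\lambda/\sqrt\ell$.

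Now let $s_a<\ell$. The rectangle $Q_a$ has at least $\ell$ rows and $\ell$ columns, so some row and some column have no jump. Each such row meets each such column, so they all carry one value $m$. On $Q_a$, the image $g=\gamma-m$ is therefore supported on at most $s_a^2$ pixels.

Every row and column of $Q_a$ contains a zero of $g$. Hence $g(x)^2$ is at most the variation along the row of $x$ times the variation along its column. Summing over $x$ gives
$$\|g_{Q_a}\|\le\|(D\gamma)_{E_a}\|_1\le\sqrt{s_a}\lambda,\qquad \|g_{Q_a}\|_1\le s_a^{3/2}\lambda.$$
Take $g_a=\chi_a\odot g$. The product rule gives $d_a=-g\odot D\chi_a$. Since $|D\chi_a|\le1/\ell$, we get $\|d_a\|_1\le2s_a^{3/2}\lambda/\ell\le2s_a\lambda/\sqrt\ell$. $\square$

*Proof of Theorem 1.* Work on the event of Lemma 1, and write
$$\sqrt\kappa\,\Pi(\check\gamma-\gamma^*)=D^+\big(\chi\odot(\hat\theta-\theta)\big)-D^+\big((1-\chi)\odot\theta\big).$$

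For the second term, apply Lemma 2 to $\sqrt\kappa\gamma^*$ in each discarded window, with $\lambda=4\eta$. Each pixel and each edge lies in at most 25 windows. The term thus has norm at most
$$\Big\|\sum_ag_a\Big\|+\rho\sum_a\|d_a\|_1\le C\eta\big(\sqrt s+\rho s/\sqrt\ell\big).$$

For the first term, condition on $\chi$, which is independent of $\hat\theta$. Since $|y_i|\le1$, we have $\|\langle u,\hat\theta-\theta\rangle\|_{L^q}\le C\|u\|\sqrt{q/n}$ for all $u$ and $q\ge2$. Apply this to the rows of $A=D^+\operatorname{diag}(\chi)$, and use Minkowski's inequality in $L^{q/2}$ with $q=2\log(2/\epsilon)$. By Markov's inequality, with probability $1-\epsilon/2$,
$$\|A(\hat\theta-\theta)\|^2\le C\|A\|_{Fr}^2\frac{\log(1/\epsilon)}n\le C\rho^2|\operatorname{supp}\chi|\frac{\log(1/\epsilon)}n,$$
where the support is counted in edges. This also proves the claim for $\chi\equiv1$.

A contour with $s'$ edges can be traversed in $2s'$ steps, and any $\ell$ consecutive steps meet $O(1)$ windows. Hence at most $C(k+s/\ell)$ windows are kept, and $|\operatorname{supp}\chi|\le C(k\ell^2+s\ell)$. Adding the two terms completes the proof. $\square$

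## A.2 PROOF OF PROPOSITION 1

*Proof.* We have $D^{+T}\Sigma=\sigma^2D$ and $\operatorname{Cov}(D^{+T}Z)=\sigma^2DD^+\preceq\sigma^2I$. By sub-Gaussian concentration and a union bound, $\gamma^*$ is feasible with probability $1-\epsilon$. In that case $d=D(\tilde\gamma-\gamma^*)$ satisfies $\|d\|_\infty\le2L/\sigma^2$.

Let $S$ be the set of jumps of $\gamma^*$. Minimality gives $\|d\|_1\le2\|d_S\|_1\le4sL/\sigma^2$. Finally, $\|D^+d\|\le\rho\|d\|_1$. $\square$

## A.3 REDUCTION TO A LINEAR EXPERIMENT

The rest of the Appendix proves Theorem 2. By rescaling and translating, take $\sigma=1$ and $x_0=0$. Replace $s$ by $\min(s,\lfloor p^{1/\beta}\rfloor)$, which only shrinks the class of maps. Fix a multiple $J$ of four with $J>16/\delta$. For an integer $r$, set
$$w=r^J,\qquad \nu=1,\ w^{1/4},\ w^{1/2}\ \text{ in (a), (b), (c)},\qquad h=r^{-6}/\nu,\qquad N=3J.$$
Choose the largest $r$ with $r^2\nu^2w\le s$. From now on constants may depend on $J$, and $o(1)$ refers to $r\to\infty$. In each setting $(\nu^2w)^\beta=\nu^2w^2$, so

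$$\nu^2w^2\asymp r^{-2\beta}V. \tag{5}$$

Let $\mathcal A$ be a set of at most $r^C$ images, to be chosen later. Define
$$\mathcal T=\{z:|\langle\psi,\Pi z\rangle|\le r\|D\psi\|\text{ for all }\psi\in\mathcal A\},\qquad t(z)=n^{-1/2}\,\Pi z\,1_{\mathcal T}(z).$$
Since $\langle\psi,\Pi Z\rangle\sim\mathcal N(0,\|D\psi\|^2)$, we have $F(\mathcal T^c)\le 2r^Ce^{-r^2/2}$.

In the *linear experiment* with signal $g$, a query $z$ returns $\langle g,t(z)\rangle+\xi$, with a fresh $\xi\sim\mathcal N(0,1)$. For random signals, write $g\approx g'$ if the transcripts are within total variation $o(1)$, uniformly over the class of procedures. Put $\|u\|_*=\sqrt n\sup_z|\langle u,t(z)\rangle|$. Then $\|\psi\|_*\le r\|D\psi\|$ for $\psi\in\mathcal A$.

**Lemma 3.** *Let $g_+\approx g_-$, and let $v_0\perp1_p$ be a fixed unit vector. Suppose that, with probability $1-o(1)$, $g_\pm$ belongs to the class of maps, $\|Dg_\pm\|^2\le s$ and $\pm\langle g_\pm,v_0\rangle\ge\Delta$. Then $\mathcal R\ge\Delta^2/(64n)$ for large $r$.*

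*Proof.* Fix a realization $g$ with these properties. We first construct a randomized bounded model, and then make it deterministic.

Let $\phi_0(z)=\frac12\mathbb E\operatorname{sgn}(n^{-1/2}\langle g,\Pi z\rangle+\xi)$. By Gaussian integration by parts, its LEG is $a_g\Pi g/\sqrt n$, where
$$a_g=\big(2\pi(1+\|Dg\|^2/n)\big)^{-1/2}\ge1/4.$$
Let $d$ be the LEG of $\phi_01_{\mathcal T^c}$. By Bessel's inequality and Cauchy–Schwarz,
$$d^T\Sigma d\le\mathbb E[\phi_0^21_{\mathcal T^c}]\le C(s/n)F(\mathcal T^c)^{1/2}=o(1/n).$$
The function $\phi=\phi_01_{\mathcal T}+(\pi d^T\Sigma d/2)^{1/2}\operatorname{sgn}\langle d,\cdot\rangle$ has the same LEG as $\phi_0$.

Take the sign of an answer of the linear experiment and flip it with probability $1/4$. This produces a random sign with mean $\phi_01_{\mathcal T}$. Changing the mean to $\phi$ costs Kullback–Leibler divergence $o(1/n)$ per query. So the two priors remain indistinguishable when each query returns a fresh sign with mean $\phi$.

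Next, take refining finite partitions of $\mathbb R^p$ into cells of equal $F$-mass, generating the Borel sets. On each cell $Q$, let $f_0$ equal one half of an independent sign with mean $\mathbb E[\phi\mid Q]$. Also set $f_0(0)=0$. A procedure querying $f_0$ can be simulated within its own class. To do so, query the sign experiment at a fresh draw from $F$ conditioned on the cell, and reuse the first answer obtained in that cell.

As the partition is refined, the LEG of $f_0$ converges in probability to $a_g\Pi g/(2\sqrt n)$. Indeed, its mean converges by the martingale convergence theorem. Its total variance is at most $\max_QF(Q)\,\mathbb E\|\Sigma^{-1}Z\|^2$.

It remains to remove the discrepancy $d'$ between the target and the LEG of $f_0$. Divide $\mathbb R^p$ into $100n$ shells of equal mass according to $z^T\Sigma^{-1}z$, and choose a shell $S$ uniformly. By rotational symmetry, the LEG of $1_S\operatorname{sgn}\langle d',\cdot\rangle$ is $c_Sd'/(d'^T\Sigma d')^{1/2}$, where $c_S>0$ does not depend on $d'$ or the partition. Adding a multiple of this function to $f_0$ gives a function $f$ whose LEG is exactly $a_g\Pi g/(2\sqrt n)$. For a fine enough partition, $|f|\le1$ with probability $1-o(1)$.

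A procedure run on $f_0$ visits $S$ with probability at most $0.01$, and otherwise it behaves identically on $f$. Suppose that it guarantees an error below $\Delta/(8\sqrt n)$ with probability $0.9$. Then $\operatorname{sgn}\langle\hat\gamma,v_0\rangle$ identifies each prior with probability $0.89-o(1)$, a contradiction. $\square$

**Lemma 4.** *Let $U,U'$ be random elements of $\operatorname{span}\mathcal A$, independent of $g$, with equal moment tensors up to order $q\ge0$. For every adaptive procedure, the transcripts under $g+U$ and $g+U'$ are within total variation $C_q\mathbb E(\|U\|_*^{q+1}+\|U'\|_*^{q+1})$.*

*Proof.* Condition on $g$, and let $P(g)$ be the probability of a fixed event. The likelihood ratio of $g+au$ to $g$ is $\exp(aS-a^2I/2)$, where
$$S=\sum_i\langle u,t(z_i)\rangle\xi_i,\qquad I=\sum_i\langle u,t(z_i)\rangle^2\le\|u\|_*^2.$$
The ratio has mean one for all $a$, so $S$ is sub-Gaussian with variance proxy $\|u\|_*^2$. Differentiating at $a=0$ gives $|\partial_u^{q+1}P(g)|\le C_q\|u\|_*^{q+1}$, uniformly in $g$. Now expand $P$ to order $q$ around $g$. The Taylor polynomials have equal expectations under $U$ and $U'$, and the remainders give the bound. $\square$

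## A.4 RANDOM TILES AND PYRAMIDS

A *tile* is a $\{0,1\}$-valued image on $\{0,\dots,w\}^2$ that equals $1\{x_2=0\}$ on the boundary. We build a random tile from coarse to fine, using rounding by exponential clocks (Buchbinder et al., 2013).

For $0\le j\le J$, the points of $r^j\mathbb Z^2$ in the square are the *nodes* of level $j$. They divide the square into *cells*. Let $\Phi_{j,z}$ be the hat of width $r^j$ at node $z$.

We define $Y_j$ on the nodes of level $j$ and extend it bilinearly. At boundary nodes, $Y_j(x)=1\{x_2=0\}$. This determines $Y_J$. Given $Y_j$, draw independent standard exponential variables $\zeta_{j,z}$, and set
$$\pi_j(x)=\arg\min_z\zeta_{j,z}/\Phi_{j,z}(x).$$
At interior nodes of level $j-1$, put $Y_{j-1}(x)=Y_j(\pi_j(x))$. The tile is $Y=Y_0$.

Since $\mathbb P(\pi_j(x)=z)=\Phi_{j,z}(x)$, the increments $\xi_{j,x}=Y_{j-1}(x)-Y_j(x)$ at interior nodes are conditionally centered. They are bounded by one, and the increments at boundary nodes are deterministic. Therefore

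$$X:=Y-\mathbb EY=\sum_{j=1}^J\ \sum_{x\text{ interior, level }j-1}\xi_{j,x}\Phi_{j-1,x}. \tag{6}$$

Call the hats in equation 6 the *hats of the tile*. A cell of level $j$ is *active* if $Y_j$ is not constant on its corners. Let $\Gamma_j$ be the set of active cells. The cells at the two bottom corners of the square are always active, and we call them *exceptional*. In this subsection and the next, primes denote independent copies.

**Lemma 5.** *Given $Y_j$, inactive cells have no active children. Each child of a non-exceptional cell is active with probability at most $6/r$. The cells split into four parity classes, and cells of one class are refined independently. Moreover,*
$$\mathbb E|\Gamma_0|\le Crw,\qquad \mathbb E\exp\big(c|\Gamma_j\cap\Gamma_j'|/r^2\big)\le2\quad(0\le j\le J).$$

*Proof.* In a non-exceptional cell, $Y_{j-1}(x)=Y_j(\pi_j(x))$ holds at all nodes of level $j-1$, including those on the boundary of the square. Also, $\pi_j(x)$ is a corner of the cell and depends only on the clocks at its corners. This gives the first and third claims.

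Let $x,y$ be neighboring nodes of level $j-1$, with hat weights $(a_z)$ and $(b_z)$. Then $\|a-b\|_1\le2/r$, and
$$\mathbb P(\pi_j(x)=\pi_j(y))=\sum_{z:\,a_zb_z>0}\frac1{\sum_u\max(a_u/a_z,b_u/b_z)}\ge\frac{\sum_z\min(a_z,b_z)}{\sum_z\max(a_z,b_z)}\ge1-\frac2r.$$
Three sides connect the four corners of a child, which gives the bound $6/r$. Hence $\mathbb E|\Gamma_{j-1}|\le6r\mathbb E|\Gamma_j|+2r^2$, and the bound on $\mathbb E|\Gamma_0|$ follows.

Let $O_j=|\Gamma_j\cap\Gamma_j'|$. A common non-exceptional active cell has at most $r^2$ common active children, and at most 36 on average. Use Hölder's inequality over the parity classes, together with $e^x\le1+2x$ on $[0,1]$. For $0\le\lambda\le1/(4r^2)$, this gives
$$\mathbb E[e^{\lambda O_{j-1}}\mid Y_j,Y_j']\le\exp(2\lambda r^2+72\lambda O_j).$$
Iterate at most $J$ times with $c$ small, and use $O_J=1$. $\square$

Every jump of $Y$ is a side of a cell in $\Gamma_0$. Thus

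$$\sum_e\mathbb P(e\text{ is a jump of }Y)\le Crw,\qquad \sum_e\mathbb P(e\text{ is a jump of }Y)^2\le Cr^2. \tag{7}$$

We now assemble tiles into a pyramid. For $1\le i\le\nu$, let $A_i=[-2iw,2iw]^2$. Attach $4i$ independent tiles to the outside of each side of $A_i$, rotated so that their bottom rows lie on that side. Terrace $i$ equals one on $A_i$, equals the tiles where they lie, and vanishes elsewhere. The boundary values of a tile make this consistent.

The *pyramid* $H$ is the sum of the terraces. It has at most $16\nu^2$ tiles, and each of its jumps is a jump of a tile. We can write $H=\mathbb EH+\sum_bX_b$, with one independent centered term for each tile $b$. For any tile law satisfying equation 7,

$$\mathbb E\|DH\|_0=\mathbb E\|DH\|^2\le Cr\nu^2w=o(s),\qquad\|D\mathbb EH\|\le Cr\nu. \tag{8}$$

Everything takes place in the *canvas* $[-6\nu w,6\nu w]^2$. By equation 5, it has $o(V)$ pixels. So it fits in the grid and has fewer than $n$ pixels.

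Let $A_+=[-\nu w,\nu w]^2$, $A_-=A_++(5\nu w,0)$ and $v_0=(1_{A_+}-1_{A_-})/\sqrt{2|A_+|}$. Since $H\ge\nu/2$ on $A_+$ and $H=0$ on $A_-$,

$$\langle H,v_0\rangle\ge\nu^2w/2. \tag{9}$$

Each $X_b$ is bounded by one and supported on at most $w^2$ pixels. Hence $|\langle X_b,v_0\rangle|\le w/\nu$, and

$$\operatorname{Var}\langle H,v_0\rangle\le16w^2. \tag{10}$$

## A.5 A MOMENT BOUND FOR TILES

For independent bounded random vectors,

$$\mathbb E(U_1^TMU_2)^q=\big\langle\mathbb EU_1^{\otimes q},M^{\otimes q}\,\mathbb EU_2^{\otimes q}\big\rangle. \tag{11}$$

For $M\succeq0$ and even $q$, define $[U]_q=\|U^TMU'\|_{L^q}^{1/2}$. Cauchy–Schwarz in equation 11 gives $\|U_1^TMU_2'\|_{L^q}\le[U_1]_q[U_2]_q$. By Minkowski's inequality, $[\cdot]_q$ then satisfies the triangle inequality, even for dependent summands.

We use two standard inequalities.

- *Hanson–Wright* (Rudelson & Vershynin, 2013). If all coordinates of $\xi$ and $\xi'$ are independent, centered and bounded by one, then $\|\xi^TA\xi'\|_{L^q}\le C(\sqrt q\|A\|_{Fr}+q\|A\|)$.
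- *Matrix Chernoff* (Tropp, 2012). Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\lambda$. Then $\mathbb P(\|S\|>6\|\mathbb ES\|+r\lambda)\le d2^{-r}$.

**Lemma 6.** *Let $M\succeq0$, and let $m$ be the matrix of products $\Phi^TM\tilde\Phi$ between the hats of a tile. Suppose that each row of $m$ has squared norm at most $\Theta$. Then there is a centered image $\tilde X$, determined by $Y_J,\dots,Y_0$, such that*
$$\mathbb P(\tilde X\ne X)\le r^C2^{-r},\qquad[\tilde X]_q^2\le Cr^6\sqrt\Theta\,q\quad\text{for all even }q\ge2.$$

*Proof.* Split the terms of equation 6 into $4Jr^2$ groups, according to $j$ and the residue of $x$ modulo $2r^j$. Fix a group, and assign each of its nodes to the half-open cells that contain it. Each cell of level $j$ gets at most one node, and the cells that get one have the same parity.

Let $S$ be the set of nodes of the group assigned to cells in $\Gamma_j$. The sum over the group is $\Psi=\sum_{x\in S}\xi_{j,x}\Phi_{j-1,x}$. Given $Y_j$, its coefficients are independent and centered.

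*Step 1: the operator norm of $m_{SS}$.* Let $v_x$ be the columns of $m^{1/2}$. For a cell $Q$ of level $i\ge j$, let $W_Q$ be the sum of $v_xv_x^T$ over the nodes of the group assigned to $Q$. There are at most $r^{2(i-j)}$ such nodes. Bounding their Gram matrix by its Frobenius norm gives
$$\|W_Q\|\le\lambda_i:=\sqrt\Theta\,r^{i-j}.$$

Put $Z_i=\sum_{Q\in\Gamma_i}W_Q$, and condition on $Y_i$ with $i>j$. By Lemma 5, a non-exceptional active cell $Q$ contributes to $Z_{i-1}$ a matrix that is at most $W_Q$ and has mean at most $(6/r)W_Q$. Apply the matrix Chernoff bound to each parity class. Except with probability $r^C2^{-r}$,
$$\|Z_{i-1}\|\le\frac{144}r\|Z_i\|+(4r+2)\lambda_i.$$
We have $\|Z_J\|\le\lambda_J$ and $\lambda_{i-1}=\lambda_i/r$. Iterating, with probability $1-r^C2^{-r}$ we obtain

$$\|m_{SS}\|=\|Z_j\|\le Cr^2\sqrt\Theta. \tag{12}$$

Let $\tilde\Psi$ equal $\Psi$ when equation 12 holds, and zero otherwise. That event depends only on $Y_j$, so $\tilde\Psi$ is centered.

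*Step 2: the Frobenius norm of $m_{SS'}$.* We have $\|m_{SS'}\|_{Fr}^2=1_S^T(m\odot m)1_{S'}$. The row sums give $\|m\odot m\|\le\Theta$. Also $|S\cap S'|\le|\Gamma_j\cap\Gamma_j'|$. By equation 11 and Lemma 5,
$$\mathbb E\|m_{SS'}\|_{Fr}^{2q}\le\Theta^q\,\mathbb E|S\cap S'|^q\le(Cr^2\Theta q)^q.$$

*Step 3: conclusion.* Since $m\succeq0$, we have $\|m_{SS'}\|^2\le\|m_{SS}\|\,\|m_{S'S'}\|$. Apply Hanson–Wright conditionally on $Y_j$ and $Y_j'$, and then use Steps 1 and 2. This gives $[\tilde\Psi]_q^2\le Cr^2\sqrt\Theta\,q$.

Let $\tilde X$ be the sum of $\tilde\Psi$ over the $4Jr^2$ groups. The triangle inequality and a union bound finish the proof. $\square$

## A.6 PROOF OF THEOREM 2

In each setting we verify the hypotheses of Lemma 3 with $\Delta=h\nu^2w/4$. This suffices, because equation 5 and $r^J\le V$ give
$$\Delta^2\ge cr^{-16}V\ge cV^{1-16/J},$$
which exceeds $64V^{1-\delta}$ for large $V$. For non-adaptive procedures, let $T$ be the matrix with rows $t(z_i)^T$.

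**Part (a).** Take $\mathcal A=\emptyset$ and $g_\pm=\pm hH$. By equations 8 and 9, it remains to prove $g_\pm\approx0$.

An $n\times d$ standard Gaussian matrix with $d\le n$ has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. So with probability $1-o(1)$, all images $u$ supported on the canvas satisfy $\|Tu\|^2\le9\|Du\|^2$. Condition on such a $T$, and let $\mathrm{Div}$ be the chi-squared divergence of the answers under $g_\pm$ from those under the zero signal.

Tensor powers preserve the order of positive semidefinite matrices. Expanding the exponential and using equation 11,
$$1+\mathrm{Div}=\mathbb Ee^{h^2\langle TH,TH'\rangle}\le\mathbb Ee^{9h^2\langle DH,DH'\rangle}\le\big(\mathbb Ee^{36h^2|\Gamma_0\cap\Gamma_0'|}\big)^{16},$$
where $H'$ is an independent copy of $H$. Since $h^2r^2\to0$, Lemma 5 and Jensen's inequality show that the right side tends to one.

**Symmetrization for (b) and (c).** For each odd $q$ with $3\le q\le N$, the triple $(1,1,-2^{1/q})/(2-2^{1/q})$ has sum one and $q$th power sum zero. Form all products of one entry from each triple. This gives $O(1)$ bounded weights $c_i$ with
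$$\sum_ic_i=1,\qquad\sum_ic_i^q=0\quad(q\text{ odd},\ 3\le q\le N).$$
If $X^{(i)}$ are i.i.d., bounded and centered, the odd cumulants of $\sum_ic_iX^{(i)}$ vanish up to order $N$. So do its odd moment tensors.

For independent pyramids $H^{(i)}$, put
$$g=h\sum_ic_iH^{(i)}=h\mathbb EH+\sum_bU_b,\qquad U_b=h\sum_ic_iX_b^{(i)}.$$
By equation 8, both $\|Dg\|_0$ and $\|Dg\|^2$ have expectation $o(s)$. Since $\nu\to\infty$, equations 9 and 10 give $\langle g,v_0\rangle\ge3\Delta/2$ with probability $1-o(1)$.

We include $\mathbb EH$ in $\mathcal A$. Then $\|h\mathbb EH\|_*\le Cr^{-4}$. By Lemma 4 with $q=0$, reversing the sign of $h\mathbb EH$ costs $o(1)$ in total variation. It remains to reverse the signs of the $U_b$.

**Part (b).** We first construct a sparse variable that imitates added Gaussian noise. For $0<\omega\le1$, let $\alpha_0$ take each of the values $\pm1,\dots,\pm N$ with probability $\omega/(4N)$, and be zero otherwise. Adding an independent $\mathcal N(0,c_0\omega)$ variable changes its first $N$ moments by at most $Cc_0\omega$.

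The matrix $(u^q)_{1\le q,u\le N}$ is invertible. The same change of moments can therefore be obtained by adjusting the masses at $1,\dots,N$ by at most $Cc_0\omega$ and compensating at zero. For a small constant $c_0$, this defines a centered variable $\alpha$ with $|\alpha|\le N$ and $\mathbb P(\alpha\ne0)\le\omega$. Its first $N$ moments equal those of $\alpha_0+\mathcal N(0,c_0\omega)$.

A hat of width $\ell$ centered at $x$ is the average of the indicators of the $\ell^2$ rectangles
$$B=x+[-a_1,a_1]\times[-a_2,a_2],\qquad0\le a_1,a_2<\ell.$$
Each indicator has at most $8\ell$ jumps. For each hat of each tile, and each of its rectangles, take the term $r^{-2}\ell^{-1/2}\alpha1_B$, with an independent $\alpha$ and $\omega=1/(w\ell)$. Let the background $g_0$ be the sum of these terms, and set $g_\pm=g_0\pm g$. Add the hats and the rectangle indicators to $\mathcal A$.

There are at most $16\nu^2w^2$ terms for each of the $J$ widths, and $|\langle1_B,v_0\rangle|\le2\ell^2/(\nu w)$. Consequently,
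$$\mathbb E\|Dg_0\|_0+\mathbb E\|Dg_0\|^2\le C\nu^2w=o(s),\qquad\mathbb E\langle g_0,v_0\rangle^2\le Cw=o(\Delta^2).$$
Thus only $g_+\approx g_-$ is left to prove.

Replace the variables $\alpha$ one at a time by $\alpha_0+\mathcal N(0,c_0\omega)$. Since $\|r^{-2}\ell^{-1/2}1_B\|_*\le3/r$, Lemma 4 bounds the total cost by $C\nu^2w^2r^{-N-1}=o(1)$. Under both priors, the signal now contains an independent centered Gaussian image. By Jensen's inequality, its covariance satisfies
$$\Xi\succeq\frac{c_0}{r^4w}\sum_\Phi\Phi\Phi^T,$$
where the sum runs over the hats of all tiles.

Condition on $T$, which is independent of the signal because the procedure is non-adaptive. Absorb the Gaussian image into the noise. The noise covariance becomes $I+T\Xi T^T$, and the information matrix is
$$M=T^T(I+T\Xi T^T)^{-1}T.$$
It satisfies $M\Xi M\preceq M\preceq T^TT$. Every hat has $\|D\Phi\|^2\le8$, so $\|T\Phi\|^2\le8r^2$. Hence
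$$\sum_{\tilde\Phi}(\Phi^TM\tilde\Phi)^2\le Cr^4w\,\Phi^TM\Xi M\Phi\le Cr^6w.$$

Apply Lemma 6 with $\Theta=Cr^6w$. At a total cost of $o(1)$, we may replace each $U_b$ by $\tilde U_b=h\sum_ic_i\tilde X_b^{(i)}$. These images are independent, and their odd moment tensors vanish up to order $N$. For large $r$ and all even $q$,
$$[\tilde U_b]_q^2\le Ch^2r^9\sqrt w\,q\le q/r.$$

Let $\Lambda_\pm$ be the likelihood ratios of the signals $\pm\tilde U_b$ against the noise alone. Put $\Omega=\tilde U_b^TM\tilde U_b'$, where $\tilde U_b'$ is an independent copy. By equation 11, $\mathbb E\Omega^q=0$ for odd $q\le N$. Therefore
$$\mathbb E(\Lambda_+-\Lambda_-)^2=4\mathbb E\sinh\Omega\le4\sum_{q>N}\frac{((q+1)/r)^q}{q!}\le Cr^{-N}.$$
Adding the other independent parts of the signal cannot increase total variation. Reversing the $\tilde U_b$ one at a time thus costs at most $C\nu^2r^{-N/2}=o(1)$. This proves (b).

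**Part (c).** Here we build the pyramids from a simpler tile. Let $a$ be uniform on $\{1,\dots,w\}$, let $d(x_1)=\min(x_1,w-x_1)$, and set
$$Y(x)=1\{x_2\le a\,d(x_1)/w\}.$$
Neighboring column heights differ by at most one. So the jumps of $Y$ form a connected set of at most $3w$ edges.

Assign each horizontal edge to its left column. Each column then has at most two jumps. A given edge of column $x_1$ can be a jump for at most two values of that column's height, so it is a jump with probability at most $\min(1,4/d(x_1))$. The second sum in equation 7 is thus at most $C\log w\le Cr^2$. Hence equations 7–10 and the symmetrization apply.

Take $g_\pm=\pm g$, and add to $\mathcal A$ the at most $w$ possible values of each $X_b$. Since $\|DX_b\|\le C\sqrt w$,
$$\|U_b\|_*\le Chr\sqrt w=Cr^{-5}.$$
The moments of $U_b$ and $-U_b$ agree up to order $N$. By Lemma 4, reversing all the $U_b$ costs $C\nu^2r^{-5(N+1)}=o(1)$ against every adaptive procedure.

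Finally, we count the contours. Perturb the $c_i$ so that no nontrivial combination of them with coefficients in $\{-1,0,1\}$ vanishes. The perturbation can be arbitrarily small. It then preserves the separation by $\Delta$, and it preserves $g_+\approx g_-$ by Lemma 4 with $q=0$, applied conditionally on the pyramids.

No jumps cancel now, so the jump set of $g$ is a union of $O(\nu^2)$ connected sets. Since $\sqrt s\ge r\nu^2$, there are at most $\sqrt s$ contours for large $r$. This proves (c). $\square$
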